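\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{teo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal}

\title{\bf Fuzzy Classification Aggregation:\\ A Short Proof by Random Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many individuals assign $m$ objects to $p$ categories by degrees, with $m\geq 3$ and $m\geq p\geq 2$.
Fioravanti showed that the optimal, independent, zero unanimous and non-dictatorial aggregators of these classifications are exactly the Weighted Arithmetic Means with non-degenerate weights.
We give a short proof that invokes no earlier result.
It rests on one construction: in a crisp classification, swap a fixed object with a randomly chosen one.

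\medskip
\noindent {\it Keywords}: Fuzzy Classification; Weighted Arithmetic Mean; Random Swap.

\noindent {\it JEL Classification}: D71.
\end{abstract}

\section{Introduction}

Classification aggregation grew out of the question, raised by \citet{kasher}, of how a society should decide who belongs to a group.
\citet{maniquet} ask how to combine classifications of arbitrary objects when no category may be left empty.
With three or more categories, they find that only dictatorships are independent and unanimous.
\citet{cailloux} and \citet{filmus} obtain related impossibilities under weaker assumptions, and \citet{alcantud} obtain one for fuzzy classifications.

\citet{fioravanti} reaches a positive conclusion in a model where each object is divided among the categories and each category must receive at least one unit in total.
His main theorem says that, with at least three objects, Optimality, Independence, Zero Unanimity and Non-Dictatorship characterize the Weighted Arithmetic Means with non-degenerate weights.
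The proof applies an allocation theorem of \citet{aczel} to each category and then compares the resulting weights.
To apply that theorem, one must know that the social degree of an object in a category depends only on its individual degrees in that category.
Independence alone does not say so, and the point is attributed to Optimality without a detailed argument.

The closest work to ours is \citet{meng}, who supplies such an argument and also treats infinite populations.
His proof, the simplest complete one we know of, has three lemmas.
The first uses an explicit completion of two rows to a classification, and obtains one aggregating function per category.
The second uses another family of profiles to show that these functions are additive, and then that they coincide.
The third extends the common function to a vector space and shows that the extension is continuous, hence linear.

We prove the full theorem of \citet{fioravanti} from a single construction, which we call a \emph{random swap}.
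Like Meng, we go from single degrees to additivity and then to linearity, but three parts of the work disappear.
\begin{itemize}
\item There is no completion problem to solve. Random swaps replace both families of profiles, and they are feasible because a swap changes no category total.
\item The categories need no separate comparison. One identity shows both that degrees are aggregated one at a time and that the same function serves all objects and all categories.
\item That function is never extended. One division with remainder identifies it.
\end{itemize}
Several ingredients are not ours.
Pairing an object with a second one that fills the rest of a category is the idea of Meng's Lemma~1, and the profiles he uses to read off the weights are a special case of random swaps.
Obtaining additivity from three shares is standard in allocation and opinion pooling \citep{mcconway,wagner,aczel}.
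Our last step is a form of the classical argument that bounded additive functions are linear.

Section~\ref{basic} sets out the model.
Section~\ref{results} contains the proof, and Subsection~\ref{role} adapts it to recover Meng's result that Optimality is redundant when $p\geq 3$.
Section~\ref{remarks} concludes.

\section{Basic Notions and Axioms}\label{basic}

The model and the axioms are those of \citet{fioravanti}.
The individuals form a set $N=\{1,\ldots,n\}$, the objects a set $X=\{x_1,\ldots,x_m\}$, and the categories a set $P=\{1,\ldots,p\}$, where $m\geq p\geq 2$.
A \emph{fuzzy classification} is a mapping $c:X\to[0,1]^P$ with
\[
\sum_{t\in P}c(x)_t=1\quad\text{for all }x\in X,
\qquad
\sum_{x\in X}c(x)_t\geq 1\quad\text{for all }t\in P.
\]
We picture $c$ as a matrix with a row for each object and a column for each category, and call the second sum the \emph{total} of $t$.
The set $\C{C}$ of fuzzy classifications is convex.
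A \emph{crisp classification} is a surjection $g:X\to P$.
We identify it with the element $x\mapsto e_{g(x)}$ of $\C{C}$, where $e_t$ is the $t$-th unit vector of $\mathbb{R}^P$.

A \emph{profile} is a list $\B{c}=(c_1,\ldots,c_n)\in\C{C}^N$.
The degrees it gives to object $x$ in category $t$ form the vector
\[
\B{c}^x_t=(c_1(x)_t,\ldots,c_n(x)_t)\in[0,1]^N.
\]
We write $\B{0}$ and $\B{1}$ for the vectors of zeros and of ones in $\mathbb{R}^N$, and $u_i$ for its $i$-th unit vector.
Vectors are compared coordinate by coordinate.

A \emph{fuzzy classification aggregation function} (FCAF) is a mapping $\alpha:\C{C}^N\to\C{C}$.
Given nonnegative weights $\B{w}=(w_1,\ldots,w_n)$ with sum $1$, the \emph{Weighted Arithmetic Mean} is the FCAF
\[
\alpha_{\B{w}}(\B{c})=w_1c_1+\cdots+w_nc_n.
\]
The weights are \emph{degenerate} if one of them equals $1$.

The first axiom asks society to respect any agreement on a total.

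\begin{defi}[Optimality]
An FCAF $\alpha$ is optimal if, whenever a category has the same total in each of $c_1,\ldots,c_n$, it has that total in $\alpha(\B{c})$.
\end{defi}

Under the second, the social row of an object is determined by its individual rows.

\begin{defi}[Independence]
An FCAF $\alpha$ is independent if $\alpha(\B{c})(x)=\alpha(\B{d})(x)$ whenever $c_i(x)=d_i(x)$ for all $i\in N$.
\end{defi}

The third excludes memberships that nobody supports.

\begin{defi}[Zero Unanimity]
An FCAF $\alpha$ is zero unanimous if $\alpha(\B{c})(x)_t=0$ whenever $\B{c}^x_t=\B{0}$.
\end{defi}

The last one forbids always copying the same individual.

\begin{defi}[Non-Dictatorship]
An FCAF $\alpha$ is non-dictatorial if for each $i\in N$ there is a profile $\B{c}$ with $\alpha(\B{c})\neq c_i$.
\end{defi}

\section{Results}\label{results}

\begin{teo}[\citealp{fioravanti}]\label{main}
Suppose that $m\geq 3$ and $m\geq p\geq 2$.
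The FCAFs that satisfy Optimality, Independence, Zero Unanimity and Non-Dictatorship are exactly the Weighted Arithmetic Means with non-degenerate weights.
\end{teo}

Before the proof we describe its only tool.
Take a crisp classification $g$, an object $x$, and a probability vector $\lambda$ on $X$.
Draw an object $z$ with probability $\lambda(z)$ and exchange the categories of $x$ and $z$, doing nothing if $z=x$.
We call the expected matrix $d$ a \emph{random swap of $x$ in $g$}.
Its rows are
\begin{equation}\label{swap}
\begin{aligned}
d(x)&=\sum_{z\in X}\lambda(z)\,e_{g(z)},\\
d(z)&=\lambda(z)\,e_{g(x)}+(1-\lambda(z))\,e_{g(z)}\qquad(z\neq x).
\end{aligned}
\end{equation}
An exchange only permutes rows, so $d$ is a fuzzy classification with the same totals as $g$.
Since $g$ is surjective, a suitable $\lambda$ makes $d(x)$ any prescribed probability vector on $P$.

\begin{exa}
Let $g$ place $x_1,x_2,x_3,x_4$ in categories $1,2,3,3$.
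The random swap of $x_1$ with $\lambda=(0.1,\,0.2,\,0.3,\,0.4)$ is
\[
\begin{pmatrix}
0.1&0.2&0.7\\
0.2&0.8&0\\
0.3&0&0.7\\
0.4&0&0.6
\end{pmatrix}.
\]
The second row and the second column both sum to $1$, so the zeros alone force the entries $(1,2)$ and $(2,1)$ to be equal.
Step~1 below applies this observation to the social classification.
Step~2 uses the fact that the first column is $\lambda$.
\end{exa}

\begin{proof}[Proof of Theorem~\ref{main}]
Every $\alpha_{\B{w}}$ is plainly optimal, independent and zero unanimous.
It always returns $c_i$ if $w_i=1$, and only then, as a profile with $\B{c}^x_t=u_i$ shows.
So it remains to prove that an FCAF $\alpha$ with the first three properties is a Weighted Arithmetic Mean.

\medskip
\noindent\emph{Step 1. There is a function $f:[0,1]^N\to[0,1]$ such that $\alpha(\B{c})(x)_t=f(\B{c}^x_t)$ for all $\B{c}$, $x$ and $t$.}

Fix objects $x\neq y$ and categories $t\neq s$.
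Let $g$ be a crisp classification that places $x$ in $s$ and has $y$ as the only object in $t$.
Given a profile $\B{c}$, put $a=\B{c}^x_t$, and for each $i$ let $d_i$ be a random swap of $x$ in $g$ with $d_i(x)=c_i(x)$.
By \eqref{swap}, column $t$ of $d_i$ has total $1$ and vanishes outside $x$ and $y$, and
\[
d_i(y)=a_ie_s+(1-a_i)e_t.
\]
Sum column $t$ and row $y$ of $\alpha(\B{d})$.
Optimality and Zero Unanimity give
\begin{equation}\label{sums}
\alpha(\B{d})(x)_t+\alpha(\B{d})(y)_t=1=\alpha(\B{d})(y)_s+\alpha(\B{d})(y)_t.
\end{equation}
Hence, by Independence at $x$,
\begin{equation}\label{key}
\alpha(\B{c})(x)_t=\alpha(\B{d})(y)_s.
\end{equation}
By Independence at $y$, the right side depends on $\B{c}$ only through $a$, which can be any point of $[0,1]^N$.
So for every $x$ and $t$ we may write $\alpha(\B{c})(x)_t=f_{xt}(\B{c}^x_t)$.
As $\B{d}^y_s=a$, identity \eqref{key} now reads
\[
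f_{xt}=f_{ys}\qquad\text{whenever }x\neq y\text{ and }t\neq s.
\]
For any two objects $x$ and $x'$, a third object $y$ gives $f_{xt}=f_{ys}=f_{x't}$.
Thus $f_{xt}$ does not depend on $x$, and by the last display it does not depend on $t$ either.

\medskip
\noindent\emph{Step 2. We have $f(\B{1})=1$, and $f(a+b)=f(a)+f(b)$ whenever $a,b\geq\B{0}$ and $a+b\leq\B{1}$.}

Take a crisp classification in which $x_1$ is alone in its category.
Let each individual $i$ report the random swap of $x_1$ with $\lambda_i=(a_i,b_i,1-a_i-b_i,0,\ldots,0)$.
By \eqref{swap}, her column for that category is $\lambda_i$.
Zero Unanimity gives $f(\B{0})=0$, so Optimality gives
\begin{equation}\label{three}
f(a)+f(b)+f(\B{1}-a-b)=1.
\end{equation}
Comparing this with the same equation for the pair $(a+b,\B{0})$ proves additivity.
Taking $a=b=\B{0}$ gives $f(\B{1})=1$.

\medskip
\noindent\emph{Step 3. We have $f(a)=\B{w}\cdot a$ for all $a\in[0,1]^N$, where $w_i=f(u_i)$.}

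The $w_i$ are nonnegative, and by Step~2 they sum to $1$.
Let $k$ be a positive integer.
Step~2 also gives $f(b/k)=f(b)/k$ for all $b\in[0,1]^N$.
Split $ka=q+r$ into its integer part $q$ and its fractional part $r\in[0,1)^N$.
Then $a$ is the sum of $r/k$ and of $q_i$ copies of $u_i/k$ for each $i$, and all partial sums lie in $[0,1]^N$.
Therefore
\[
f(a)=\frac{\B{w}\cdot q+f(r)}{k}=\B{w}\cdot a+\frac{f(r)-\B{w}\cdot r}{k}.
\]
The last term is at most $1/k$ in absolute value, and $k$ is arbitrary.
So $f(a)=\B{w}\cdot a$, and $\alpha=\alpha_{\B{w}}$ by Step~1.
\end{proof}

\subsection{The Role of Optimality in Theorem~\ref{main}}\label{role}

\citet[Lemma~5]{meng} shows by a separate argument that, with three or more categories, Optimality follows from Independence and Zero Unanimity.
A small change to the proof above gives this as well.
The device of moving spare objects from one category to another also appears in the proof of Meng's Theorem~2.

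\begin{propi}[\citealp{meng}]\label{noopt}
If $m\geq p\geq 3$, every independent and zero unanimous FCAF is a Weighted Arithmetic Mean.
\end{propi}

\begin{proof}
Optimality was used only for the first equality in \eqref{sums} and for \eqref{three}.

In Step~1, choose a set $Y$ that contains $x$ and $y$ and has exactly one object from each category of $g$.
Use only probability vectors $\lambda$ supported on $Y$, which still yields every row at $x$.
In each $d_i$, the objects of $Y$ then contribute exactly $1$ to every category.
Fix a category $v$, and let everyone move all the objects outside $Y$ entirely into a category other than $v$.
The result is still a profile.
By Zero Unanimity, only objects of $Y$ contribute to the social total of $v$, and by Independence their social rows have not changed.
Hence $\sum_{z\in Y}\alpha(\B{d})(z)_v\geq 1$ for every $v$.
These $p$ sums add up to $|Y|=p$, so each equals $1$.
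For $v=t$, this and Zero Unanimity give the first equality in \eqref{sums}.

To obtain \eqref{three}, let each individual $i$ give $x_1$ the row $(a_i,b_i,1-a_i-b_i,0,\ldots,0)$, which is possible because $p\geq 3$, and sum the social row of $x_1$.
\end{proof}

With $m>p=2$, Optimality cannot be dropped.
The rule that \citet{fioravanti} gives for $m=3$ shows this for all such $m$: copy the first individual's classification, replacing every degree strictly between $0$ and $1$ by $\frac12$.
Each of her columns contains a $1$ or two positive entries, so the outcome is a fuzzy classification.
The rule is independent and zero unanimous.
It changes a unanimous degree of $\frac13$, so it is neither a dictatorship nor any other Weighted Arithmetic Mean.

\section{Final Remarks}\label{remarks}

Independence is a condition on the rows of a classification, while Optimality is a condition on its columns.
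Random swaps connect the two.
The row of the swapped object can be prescribed freely, and its degree in a given category reappears in another row that carries no further information.
This gives identity \eqref{key}, after which only a bounded additive function on a cube is left to identify.

The proof also shows where the size assumptions enter.
The inequalities $m\geq p\geq 2$ provide the crisp classifications we start from.
A third object is needed to link the functions $f_{xt}$ in Step~1 and to split a column into three shares in Step~2.
Finiteness of $N$ is needed in Step~3; for infinite populations we refer to \citet{meng}.

\end{document}
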